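# Near-Optimal Bicriteria $\ell_1$ Low-Rank Approximation via Min-Wise Hashing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gollapudi and Panigrahy proposed locality-sensitive hashing as an alternative to Latent Semantic Indexing, and asked whether it can be shown to compute a low-rank approximation of the term-document matrix $A$. We show that it can, in the entrywise $\ell_1$ norm, if the rank is allowed to grow polynomially.

Let $\mathrm{OPT}_r$ be the least $\ell_1$ error of a matrix of rank at most $r$. Summarize each term by its total weight and $O(r^2/\epsilon^3)$ min-hash samples, each stored with its weight and hash value. From these signatures alone we compute $O(r^2/\epsilon^2)$ vectors whose span, with constant probability, fits the documents with total error at most $\mathrm{OPT}_r+\epsilon\|A\|_1$. We also show that $\Omega(r/\epsilon)$ samples per term are necessary.

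Hashing the residual of a known coarse approximation gives, with constant probability, error $(1+\epsilon)\mathrm{OPT}_r$ and rank $\tilde O(r^3/\epsilon^2)$. This holds for every real matrix, in time polynomial in its size, $r$ and $1/\epsilon$. To our knowledge, the best previous factor in such time was $\tilde O(\sqrt r)$, with rank $\tilde O(r)$.

## Categories and Subject Descriptors

H.3.3 [Information Search and Retrieval]: Hashing; F.2.1 [Numerical Algorithms and Problems]: Computations on matrices

## General Terms

Algorithms, Theory

## Keywords

Min-wise hashing, low-rank approximation, Latent Semantic Indexing

## 1. INTRODUCTION

A collection of $n$ documents over $m$ terms is described by an $m\times n$ matrix $A$. Latent Semantic Indexing (LSI) looks for a few vectors in the term space whose span lies close to the documents. Min-wise hashing [4] does something much cheaper: it replaces each term by a short list of sampled documents, without looking at any other term.

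Gollapudi and Panigrahy [14] extracted topics from such lists and compared them with those of LSI experimentally. They left open whether hashing can be proved to approximate $A$ itself by a matrix of low rank. We study this question for the error measure

$$\|A-B\|_1=\sum_{i,j}|A_{ij}-B_{ij}|,\qquad \mathrm{OPT}_r(A)=\min_{\mathrm{rank}(B)\le r}\|A-B\|_1 .$$

For a matrix of counts, this is the number of term occurrences that must be added or removed. Any model that writes each document as a mixture of $r$ topics has error at least $\mathrm{OPT}_r$. The measure is also less sensitive than the Frobenius norm to a few very large entries.

The $\ell_1$ problem is harder than the one LSI solves. It is NP-hard even for $r=1$ [13], and the known algorithms that come within a constant factor take time exponential in $r$. The usual approach, taking the span of sampled documents, provably fails to reach the optimum.

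We show that min-hash signatures contain enough information to reach it, up to a small additive error and with a larger rank. The method that extracts this information also gives a new result for algorithms that see the whole matrix.

### 1.1 Contributions of this Study

For a matrix $U$ with $m$ rows, write $\mathrm{err}(A,U)=\min_V\|A-UV\|_1$. The notation $\tilde O$ hides powers of $\log(mn)$, and $\mathrm{nnz}(A)$ is the number of nonzero entries. All our algorithms succeed with probability at least $3/4$, and none assumes anything about $A$.

1. **Approximation from signatures (Theorem 3).** From $O(r^2/\epsilon^3)$ min-hash samples per term, we compute $U$ with $O(r^2/\epsilon^2)$ columns and $\mathrm{err}(A,U)\le \mathrm{OPT}_r+\epsilon\|A\|_1$. Neither size depends on $m$ or $n$. The signatures give the term factor $U$. Finding the document factor $V$ takes another pass over $A$.

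2. **Relative error in polynomial time (Theorems 4 and 5).** With access to $A$, we obtain error $(1+\epsilon)\mathrm{OPT}_r$ and rank $\tilde O(r^3/\epsilon^2)$. A variant with rank $\mathrm{poly}(r)\log^2(mn)/\epsilon^2$ takes time nearly linear in $\mathrm{nnz}(A)+m+n$ for fixed $r$ and $\epsilon$. Theorem 6 extends the first result to the entrywise $\ell_p$ norms with $1<p<2$.

3. **A lower bound (Theorem 7).** Signatures need $\Omega(r/\epsilon)$ samples, even for 0/1 matrices of rank $r$ and even if $U$ may have $m/100$ columns. So the additive term in the first result cannot be removed.

### 1.2 Related Work

The table lists the main worst-case guarantees that we know of for the $\ell_1$ problem. "Polynomial" includes the dependence on $r$.

| Source | Output rank | Factor | Time |
|---|---|---|---|
| Song, Woodruff, Zhong [20] | $r$ | $\mathrm{poly}(r)\log(mn)$ | polynomial |
| Chierichetti et al. [6] | $O(r\log n)$ | $O(r)$ | polynomial |
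| Mahankali, Woodruff [16] | $\tilde O(r)$ | $\tilde O(\sqrt r)$ | polynomial |
| Ban et al. [1], bounded integer entries | $r$ | $1+\epsilon$ | $(mn)^{\mathrm{poly}(r/\epsilon)}$ |
| Mahankali, Woodruff [16] | $3r$ | $1+\epsilon$ | $2^{\mathrm{poly}(r/\epsilon)}+\mathrm{poly}(mn)$ |
| **Theorem 4** | $\tilde O(r^3/\epsilon^2)$ | $1+\epsilon$ | polynomial |

A factor near $\sqrt r$ is unavoidable for methods that output the span of $\mathrm{poly}(r)$ columns of $A$ [20]. Such methods reach $1+\epsilon$ when the noise is assumed random [21].

The closest work is [16]. We use its coarse algorithm, and we borrow its idea of turning an additive guarantee into a relative one by subtracting a coarse solution.

In the Frobenius norm, additive guarantees from sampled columns are due to Frieze, Kannan and Vempala [12] and Drineas et al. [9]. Bhaskara et al. [3] give greedy algorithms with additive error for weighted norms and for $p>2$, with bounds that depend on the Frobenius norm of the optimum.

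Several of our ingredients are standard. Scaling by row and column sums is used in spectral co-clustering [8]. Limiting the number of greedy steps by a sum of squares is the argument behind weak regularity [11]. Our averaging over samples is an online-to-batch conversion [5].

The weighted hash we use appears in [17, 10]. Min-hash signatures have been analyzed for estimating inner products [2] and for regression [19].

## 2. MODELS AND PRELIMINARIES

Rows of $A$ are terms and columns are documents. Entries may be negative, since we will also hash residuals. We discard zero rows and columns, and we measure time in arithmetic operations.

*Margins* for $A$ are positive probability vectors $\mu\in\mathbb R^m$ and $\nu\in\mathbb R^n$, together with a number $Z$, such that

$$\sum_j|A_{ij}|\le Z\mu_i,\qquad \sum_i|A_{ij}|\le Z\nu_j \qquad\text{for all } i,j.$$

The *exact margins* have $Z=\|A\|_1$ and equality throughout. We measure vectors in $\mathbb R^m$ with the weights $\mu$:

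$$\langle f,g\rangle=\sum_i\mu_if(i)g(i),\qquad |f|_p=\Big(\sum_i\mu_i|f(i)|^p\Big)^{1/p}.$$

For a subspace $Y$, let $d(f,Y)=\min_{u\in Y}|f-u|_1$. The *profile* of document $j$ is the vector

$$f_j(i)=\frac{A_{ij}}{Z\mu_i\nu_j},$$

which satisfies $|f_j|_1\le1$. If $Y$ is spanned by $y_1,\dots,y_s$ and $U_{it}=\mu_iy_t(i)$, then rescaling each column gives

$$\mathrm{err}(A,U)=Z\sum_j\nu_j\,d(f_j,Y). \tag{1}$$

### 2.1 Overview of our algorithmic approach

The algorithm has two phases. The first recovers sample documents from the signatures.

1. A hash function groups the terms into buckets, one for each selected document. A bucket reveals part of a column of $A$.
2. We keep a bucket when its hash value is small compared with its weight. On average such a bucket is nearly a whole column, and the column is drawn nearly in proportion to its $\ell_1$ norm.

The second phase builds the subspace one vector at a time.

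1. We fit the next sampled profile to the current subspace by $\ell_1$ regression.
2. We add the *dual* solution of this regression to the subspace.

Each dual solution is bounded and orthogonal to the earlier ones. Hence few of them can correlate with a fixed $r$-dimensional space. But whenever we fit a typical document worse than the optimum does, the dual solution must correlate with the optimal space. Sections 3 and 4 make the two phases precise.

## 3. LOCALITY-SENSITIVE HASH FUNCTIONS AS DOCUMENT SAMPLERS

*Definition 1.* A *min-hash function* is given by independent exponential variables $E_1,\dots,E_n$ of mean 1. It maps term $i$ to

$$h(i)=\operatorname*{argmin}_{j:\,A_{ij}\ne0}\ E_j/|A_{ij}|.$$

The *signature of length $k$* of term $i$ consists of $\sum_j|A_{ij}|$ and the triples $(h(i),A_{i,h(i)},E_{h(i)})$ for $k$ independent min-hash functions. All terms use the same functions.

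On 0/1 matrices this is ordinary min-wise hashing, as used in [14]. On weighted matrices it is the scale-invariant version [17], which differs from the bag hash of [14].

The second phase needs samples of the following quality.

*Definition 2.* A *$\tau$-sample* is a random pair $(J,\hat f)$, consisting of a document and a vector with $|\hat f|_1\le1$, such that

$$(1-3\tau)\nu_j\le\Pr[J=j]\le2\nu_j\quad\text{for all } j,\qquad \mathbb E\,|\hat f-f_J|_1\le2\tau .$$

In this section we use exact margins. The signatures determine $\|A\|_1$ and $\mu$, so we may scale $A$ to have $\|A\|_1=1$. They do not determine $\nu$, and the following procedure does not use it.

---

**Algorithm 1** SAMPLEDOCUMENT$(h,\tau)$

1. For each document $j$ selected by some term, set $b_j\leftarrow\sum_{i:\,h(i)=j}|A_{ij}|$. All other $b_j$ are 0.
2. Flag $j$ if $E_j\le\tau b_j$.
3. Reject unless exactly one document $J$ is flagged.
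4. Return $(J,\hat f)$, where $\hat f(i)=A_{iJ}/(\mu_ib_J)$ if $h(i)=J$, and $\hat f(i)=0$ otherwise.

---

**THEOREM 1.** *For $0<\tau\le1/6$, Algorithm 1 accepts with probability at least $\tau/2$. Conditioned on acceptance, its output is a $\tau$-sample.*

**PROOF.** We first bound the part of a column that its bucket misses. Condition on $E_j=x$, and let $A_{ij}\neq0$. The minimum of $E_l/|A_{il}|$ over $l\ne j$ is exponential with rate at most $\mu_i$. So $h(i)\ne j$ with probability at most $\mu_ix/|A_{ij}|$. Multiplying by $|A_{ij}|$ and summing over $i$ gives

$$\mathbb E[\nu_j-b_j\mid E_j=x]\le x. \tag{2}$$

Let $q_j$ be the probability that $j$ is the only flagged document. Since $b_j\le\nu_j$, flagging $j$ requires $E_j\le\tau\nu_j$. Thus $q_j\le\tau\nu_j$.

For a lower bound, let $b_j^*$ be the value that $b_j$ would have if $E_j$ were $\tau\nu_j$. It is independent of $E_j$, and $\mathbb E\,b_j^*\ge(1-\tau)\nu_j$ by (2). Lowering $E_j$ can only enlarge the bucket, so $j$ is flagged whenever $E_j\le\tau b_j^*$. This event has probability

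$$\mathbb E\big[1-e^{-\tau b_j^*}\big]\ge(1-\tau/2)\,\tau\,\mathbb E\,b_j^*\ge(1-2\tau)\tau\nu_j .$$

The probability that $j$ and another document are both flagged is at most $\sum_{l\neq j}\tau\nu_j\cdot\tau\nu_l\le\tau^2\nu_j$. Hence

$$(1-3\tau)\tau\nu_j\le q_j\le\tau\nu_j .$$

The acceptance probability $q=\sum_jq_j$ therefore lies in $[\tau/2,\tau]$, and $q_j/q$ satisfies the bounds of Definition 2.

Finally, $|\hat f|_1=1$. When $J=j$, summing separately inside and outside the bucket gives

$$|\hat f-f_j|_1=b_j\Big(\frac1{b_j}-\frac1{\nu_j}\Big)+\frac{\nu_j-b_j}{\nu_j}=\frac{2(\nu_j-b_j)}{\nu_j}.$$

By (2), the expectation of this quantity given acceptance is at most

$$\frac1q\sum_j\int_0^{\tau\nu_j}\frac{2x}{\nu_j}\,dx=\frac{\tau^2}{q}\le2\tau .\qquad\square$$

## 4. TOPIC VECTORS VIA DUAL CERTIFICATES

The sampled documents themselves can be a poor basis. Suppose each document contains one common term and one private term, so column $j$ is $(1,e_j)$. Then $\|A\|_1=2n$ and $\mathrm{OPT}_1\le n$. A combination of other columns with coefficients $c_l$ misses column $j$ by

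$$\Big|1-\sum_l c_l\Big|+1+\sum_l|c_l|\ge2.$$

So the span of any $s$ documents has error at least $2(n-s)$.

Instead, take the sign vector of the first document and multiply it entrywise by $\mu$. The result is proportional to $(1,e_1/n)$, and its span has error at most $n+1$. We now extend this step to arbitrary matrices.

### 4.1 The optimum has small profiles

Fix any margins, and a matrix $B$ of rank at most $r$ that attains $\mathrm{OPT}_r(A)$. Define

$$g_j(i)=\frac{B_{ij}}{Z\mu_i\nu_j},\qquad a_j=|f_j-g_j|_1 .$$

Then $\mathrm{OPT}_r(A)=Z\sum_j\nu_ja_j$.

**LEMMA 1.** *We have $a_j\le1$ for every $j$, and $\sum_j\nu_j|g_j|_2^2\le4r$.*

**PROOF.** Replacing a row or a column of $B$ by zeros does not raise its rank. By optimality, each row and each column of $A-B$ therefore has $\ell_1$ norm at most that of the same row or column of $A$. This gives $a_j\le1$. By the triangle inequality it also gives

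$$\sum_i\mu_i|g_j(i)|\le2\ \text{ for all } j,\qquad \sum_j\nu_j|g_j(i)|\le2\ \text{ for all } i.$$

Let $G_{ij}=\sqrt{\mu_i\nu_j}\,g_j(i)$. For Euclidean unit vectors $x$ and $z$, the Cauchy–Schwarz inequality gives Schur's bound

$$|x^TGz|\le\Big(\sum_{i,j}x_i^2\,\nu_j|g_j(i)|\Big)^{1/2}\Big(\sum_{i,j}z_j^2\,\mu_i|g_j(i)|\Big)^{1/2}\le2 .$$

So $G$ has at most $r$ nonzero singular values, each at most 2. Hence $\sum_j\nu_j|g_j|_2^2=\|G\|_F^2\le4r$. $\square$

### 4.2 Certificates

By linear programming duality, $d(f,Y)$ is the maximum of $\langle y,f\rangle$ over all $y\in[-1,1]^m$ orthogonal to $Y$. An approximate maximizer is enough for us. Fix an integer $s\ge1$ and a number $0<\gamma\le1$.

*Definition 3.* Let $t\le s$, and let $y_1,\dots,y_{t-1}\in[-1,1]^m$ span $Y$. A *certificate* for $f$ is a vector $y\in[-1,1]^m$ with

$$\langle y,f\rangle\ge d(f,Y)-\gamma,\qquad |\langle y,y_l\rangle|\le1/s\ \text{ for all } l<t.$$

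**LEMMA 2.** *If $|f|_1\le1$, a certificate can be computed in time $O(ms^5/\gamma^2)$.*

**PROOF.** For $x\in K=[-2s,2s]^{t-1}$, put $w(x)=f-\sum_lx_ly_l$. Run projected subgradient descent on $|w(x)|_1$ over $K$, starting from 0, for $N=\lceil4s^4/\gamma^2\rceil$ steps. Let $x^{(q)}$ be the iterates and $z_q=\mathrm{sign}\,w(x^{(q)})$.

The subgradient at step $q$ is the gradient of the affine function $x\mapsto\langle z_q,w(x)\rangle$. Its Euclidean norm is at most $\sqrt s$. Points of $K$ have norm at most $2s^{3/2}$. With step size $2s/\sqrt N$, the standard regret bound [22] gives, for every $x\in K$,

$$\frac1N\sum_q\langle z_q,w(x^{(q)})\rangle\le\frac1N\sum_q\langle z_q,w(x)\rangle+\frac{2s^2}{\sqrt N}.$$

Each term on the left equals $|w(x^{(q)})|_1$, which is at least $d(f,Y)$. Let $y$ be the average of the $z_q$. Minimizing the right side over $K$ yields

$$d(f,Y)\le\langle y,f\rangle-2s\sum_{l<t}|\langle y,y_l\rangle|+\gamma .$$

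The first condition follows at once. The second follows because $d(f,Y)\ge0$ and $\langle y,f\rangle+\gamma\le2$. $\square$

### 4.3 Growing the subspace

---

**Algorithm 2** GROWBASIS$(\hat f_1,\dots,\hat f_s,\mu,\gamma)$

1. For $t=1,\dots,s$, let $y_t$ be a certificate for $\hat f_t$ with respect to $y_1,\dots,y_{t-1}$.
2. Return the $m\times s$ matrix $U$ with $U_{it}=\mu_iy_t(i)$.

---

The algorithm does not use $r$. Below, $x_+$ means $\max(x,0)$.

**THEOREM 2.** *Let $(\mu,\nu,Z)$ be margins for $A$, and run Algorithm 2 on $s$ independent copies of a $\tau$-sample. Then for every $r\ge1$,*

$$\mathbb E\big(\mathrm{err}(A,U)-\mathrm{OPT}_r(A)\big)_+\le Z\Big(\frac{4r+1}{\sqrt s}+\gamma+10\tau\Big).$$

**PROOF.** Write $(J_t,\hat f_t)$ for the samples, $p$ for the distribution of $J_t$, and $Y_t$ for the span of $y_1,\dots,y_t$. Let $P$ be the projection onto the span of $g_1,\dots,g_n$ that is orthogonal for $\langle\cdot,\cdot\rangle$. This span has dimension at most $r$.

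*The certificates have small total projection.* Their Gram matrix has diagonal entries at most 1, and other entries at most $1/s$ in absolute value. Its largest eigenvalue is thus at most 2. So $\sum_t\langle y_t,u\rangle^2\le2$ whenever $|u|_2=1$. Summing over an orthonormal basis of the range of $P$ gives

$$\sum_{t=1}^s|Py_t|_2^2\le2r. \tag{3}$$

*A bad fit forces a large projection.* Put

$$x_t(j)=d(f_j,Y_{t-1})-a_j,\qquad \delta_t=|\hat f_t-f_{J_t}|_1 .$$

By Lemma 1, $x_t(j)\in[-1,1]$. Since $y_t$ is a certificate with entries in $[-1,1]$,

$$d(f_{J_t},Y_{t-1})\le\langle y_t,\hat f_t\rangle+\gamma+\delta_t\le\langle y_t,g_{J_t}\rangle+a_{J_t}+\gamma+2\delta_t .$$

As $g_{J_t}$ lies in the range of $P$, this implies

$$x_t(J_t)\le|Py_t|_2\,|g_{J_t}|_2+\gamma+2\delta_t. \tag{4}$$

*From the samples to all documents.* Let $X=(\mathrm{err}(A,U)-\mathrm{OPT}_r(A))/Z$. Definition 2 gives $\sum_j|p_j-\nu_j|=2\sum_j(\nu_j-p_j)_+\le6\tau$. By (1) and $Y_{t-1}\subseteq Y_s$, for every $t$ we have

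$$X\le\sum_j\nu_jx_t(j)\le6\tau+x_t(J_t)+\xi_t,\qquad\text{where }\ \xi_t=\sum_jp_jx_t(j)-x_t(J_t).$$

Average over $t$, and apply (4), Cauchy–Schwarz and (3):

$$X\le6\tau+\gamma+\frac2s\sum_t\delta_t+\frac1s\Big|\sum_t\xi_t\Big|+\frac{\sqrt{2r}}s\Big(\sum_t|g_{J_t}|_2^2\Big)^{1/2}.$$

The right side is nonnegative, so it also bounds $X_+$. We take the expectations of its last three terms.

- By Definition 2, the first is at most $4\tau$.
- The function $x_t$ depends only on earlier samples. So the $\xi_t$ are martingale differences with variance at most 1, and the second is at most $1/\sqrt s$.
- Lemma 1 and $p_j\le2\nu_j$ give $\mathbb E|g_{J_t}|_2^2\le8r$. By Jensen's inequality, the third is at most $4r/\sqrt s$.

Adding these bounds proves the theorem. $\square$

## 5. ALGORITHM FOR LOW-RANK APPROXIMATION

We now join the two phases.

---

**Algorithm 3** GENERATESUBSPACE$(r,\epsilon)$

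1. Set $s\leftarrow\lceil(100r/\epsilon)^2\rceil$, $\ \tau\leftarrow\gamma\leftarrow\epsilon/220$, and $k\leftarrow\lceil8s/\tau\rceil$.
2. Read the signatures of length $k$, and run Algorithm 1 on each of the $k$ hash functions.
3. Fail if fewer than $s$ runs accept. Otherwise return the output of Algorithm 2 on the first $s$ accepted samples.

---

**THEOREM 3.** *Let $A$ be any real $m\times n$ matrix, $r\ge1$ and $0<\epsilon<1$. Given only signatures of length $O(r^2/\epsilon^3)$, Algorithm 3 runs in time $m\log(2m)\,\mathrm{poly}(r/\epsilon)$. With probability at least $4/5$, it returns a matrix $U$ with $O(r^2/\epsilon^2)$ columns such that*

$$\min_V\|A-UV\|_1\le\mathrm{OPT}_r(A)+\epsilon\|A\|_1 .$$

**PROOF.** By Theorem 1, the number of accepting runs is binomial with mean at least $4s$. By Chebyshev's inequality, it is below $s$ with probability at most $4/(9s)<1/10$.

Conditioned on which runs accept, the accepted outputs are independent $\tau$-samples. Apply Theorem 2 with exact margins. Since $(4r+1)/\sqrt s\le\epsilon/20$ and $\gamma+10\tau=\epsilon/20$, its bound is at most $\epsilon\|A\|_1/10$. By Markov's inequality, the claimed error bound fails with probability at most $1/10$.

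The buckets are found by sorting, and the remaining time is bounded by Lemma 2. $\square$

Adding columns to $U$ never increases the error. So concatenating the outputs of $O(\log(1/\delta))$ independent runs lowers the failure probability to $\delta$.

To obtain relative error, we hash the residual of a coarse approximation. We use the following published result.

**FACT 1** (Mahankali and Woodruff [16]). *Fix $1\le p<2$. A randomized polynomial-time algorithm finds, with probability at least $0.99$, a matrix of rank $\tilde O(r)$ whose entrywise $\ell_p$ error is within a factor $\tilde O(r^{1/p-1/2})$ of the best error at rank $r$.*

The probability $0.99$ is reached by repeating their algorithm and keeping the best output.

**THEOREM 4.** *For any real matrix $A$, any $r\ge1$ and $0<\epsilon<1$, a randomized algorithm running in time polynomial in the size of $A$, $r$ and $1/\epsilon$ finds, with probability at least $3/4$, a matrix $\hat A$ with*

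$$\mathrm{rank}(\hat A)=\tilde O(r^3/\epsilon^2),\qquad \|A-\hat A\|_1\le(1+\epsilon)\,\mathrm{OPT}_r(A).$$

**PROOF.** Let $B_0$ have rank at most $\rho$ and satisfy $\|A-B_0\|_1\le\alpha\,\mathrm{OPT}_r(A)$, where $\alpha\ge1$. Put $R=A-B_0$. If $R=0$, return $B_0$.

If $B$ is optimal for $A$, then $B-B_0$ has rank at most $r+\rho$. Hence

$$\mathrm{OPT}_{r+\rho}(R)\le\|R-(B-B_0)\|_1=\mathrm{OPT}_r(A). \tag{5}$$

Run Algorithm 3 on the signatures of $R$, with parameters $r+\rho$ and $\epsilon/\alpha$. Find the best $V$ by solving one linear program per column, and return $\hat A=B_0+UV$. By Theorem 3, with probability at least $4/5$,

$$\|A-\hat A\|_1=\mathrm{err}(R,U)\le\mathrm{OPT}_r(A)+\frac\epsilon\alpha\|R\|_1\le(1+\epsilon)\,\mathrm{OPT}_r(A).$$

The rank of $\hat A$ is at most $\rho+O((r+\rho)^2\alpha^2/\epsilon^2)$. Fact 1 supplies $\rho=\tilde O(r)$ and $\alpha=\tilde O(\sqrt r)$. $\square$

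### 5.1 Time complexity analysis

Signatures of $A$ take time $O(k\cdot\mathrm{nnz}(A))$ to compute directly. The residual in Theorem 4 is dense, so hashing it costs more. We can avoid forming it, because Theorem 2 accepts approximate margins and any source of samples. We need three more published results.

**FACT 2** (Song, Woodruff and Zhong [20]). *In time $O(\mathrm{nnz}(A))+(m+n)\,\mathrm{poly}(r)$ one can find the factors of a matrix $B_0$ of rank at most $r$ such that, with probability at least $0.9$, $\|A-B_0\|_1\le\mathrm{poly}(r)\log(mn)\,\mathrm{OPT}_r(A)$.*

**FACT 3** (Indyk [15]). *The inner products of a fixed vector with $O(\log(1/\delta))$ independent Cauchy vectors give an estimate of its $\ell_1$ norm within a factor $1\pm\frac14$, with probability at least $1-\delta$.*

**FACT 4** (Parulekar, Parulekar and Price [18], with weights computed as in [7]). *Given $U\in\mathbb R^{m\times s}$, in time $m\,\mathrm{poly}(s,1/\epsilon,\log(m/\delta))$ one can draw $O(s\epsilon^{-2}\log(s/(\epsilon\delta)))$ weighted rows with the following property. For any fixed $b$, with probability at least $1-\delta$, the minimizer of the weighted $\ell_1$ error of $Uv-b$ on these rows is within a factor $1+\epsilon$ of optimal on all rows.*

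**THEOREM 5.** *With probability at least $3/4$, one can find the factors of a matrix of rank $\mathrm{poly}(r)\log^2(mn)/\epsilon^2$ and error at most $(1+\epsilon)\mathrm{OPT}_r(A)$, using*

$$O(\mathrm{nnz}(A)\log(mn))+(m+n)\,\mathrm{poly}(r,1/\epsilon,\log(mn))$$

*operations and $n$ linear programs of dimensions $\mathrm{poly}(r,1/\epsilon,\log(mn))$.*

**PROOF.** Take $B_0$ from Fact 2, with approximation factor $\alpha$, and let $R=A-B_0$. Multiplying $R$ or $R^T$ by a vector takes time $O(\mathrm{nnz}(A)+(m+n)r)$.

By Fact 3, $O(\log(mn))$ such products give upper estimates of all row and column norms of $R$, each within a factor 2, with probability $0.99$. Normalize the two lists to get $\mu$ and $\nu$, and let $Z$ be the larger of their sums. These are margins for $R$ with $Z\le2\alpha\,\mathrm{OPT}_r(A)$.

Draw $J$ from $\nu$ and compute the profile $f_J$ of $R$ in time $O(mr)$. This is a $0$-sample. Run Algorithm 2 with $s=O(r^2\alpha^2/\epsilon^2)$ and $\gamma=\Theta(\epsilon/\alpha)$, chosen so that

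$$2\alpha\big((8r+1)/\sqrt s+\gamma\big)\le\epsilon/10.$$

Apply Theorem 2 at rank $2r$, together with (5) and Markov's inequality. This gives $\mathrm{err}(R,U)\le(1+\epsilon)\mathrm{OPT}_r(A)$ with probability $0.9$.

Finally, apply Fact 4 with $\delta=1/(100n)$. Each sampled row of $R$ takes time $O(nr)$ to compute, and each column of $V$ takes one small linear program. The total failure probability is at most $0.22$, and the error is at most $(1+\epsilon)^2\mathrm{OPT}_r(A)$. Replacing $\epsilon$ by $\epsilon/3$ completes the proof. $\square$

### 5.2 Remarks

#### 5.2.1 Comparison with LSI

For the Frobenius norm, Theorem 1 and the standard argument of [9] suffice, and the rank need not grow. Scale $A$ so that $\|A\|_F=1$. Hash the squared entries, keeping the signs in the signatures.

For an accepted bucket, let $\hat x$ be the revealed part of column $J$ and $x$ the whole column, both scaled to unit Euclidean length. Their squared inner product is $b_J/\nu_J$. So for every orthogonal projection $P$,

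$$|x^TPx-\hat x^TP\hat x|\le\sqrt{1-b_J/\nu_J}.$$

By Theorem 1, the right side has expectation at most $\sqrt\tau$, and $J$ is within total variation distance $3\tau$ of $\nu$. The average $C$ of $s$ independent matrices $\hat x\hat x^T$ has expected Frobenius distance at most $1/\sqrt s$ from its mean. Therefore

$$\mathbb E\max_{\mathrm{rank}(P)=r}\big|\mathrm{tr}\,P(AA^T-C)\big|\le\sqrt\tau+3\tau+\sqrt{r/s}.$$

Projecting $A$ onto the top $r$ eigenvectors of $C$ thus exceeds the squared error of LSI by at most twice this amount in expectation.

#### 5.2.2 Other entrywise norms

Let $\|A\|_p=(\sum_{i,j}|A_{ij}|^p)^{1/p}$. In this subsection we count real powers as arithmetic operations.

**THEOREM 6.** *Fix $1<p<2$. A randomized algorithm running in time polynomial in the size of $A$, $r$ and $1/\epsilon$ finds, with probability at least $3/4$, a matrix $\hat A$ of rank $\tilde O(r^{4-p}/\epsilon^2)$ with*

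$$\|A-\hat A\|_p\le(1+\epsilon)\min_{\mathrm{rank}(B)\le r}\|A-B\|_p .$$

**PROOF.** Take $B_0$, $\rho$ and $\alpha$ from Fact 1, and put $R=A-B_0$ and $r'=r+\rho$. Let $Z=\|R\|_p$. Let $\mu_i$ and $\nu_j$ be the fractions of $Z^p$ in row $i$ and column $j$. Define

$$f_j(i)=\frac{R_{ij}}{Z(\mu_i\nu_j)^{1/p}},\qquad U_{it}=\mu_i^{1/p}y_t(i).$$

Define $g_j$ in the same way from a best rank-$r'$ approximation of $R$, and measure $d$ and $a_j$ in $|\cdot|_p$. The $p$th powers of our error and of the optimal error are then $Z^p\sum_j\nu_jd(f_j,Y_s)^p$ and $Z^p\sum_j\nu_ja_j^p$.

Zeroing rows and columns as in Lemma 1 gives

$$a_j\le1,\qquad \sum_i\mu_i|g_j(i)|^p\le2^p,\qquad \sum_j\nu_j|g_j(i)|^p\le2^p.$$

By Jensen's inequality the corresponding first moments are at most 2. So Lemma 1 holds with $r'$ in place of $r$.

In Lemma 2, replace $\mathrm{sign}(w)$ by the vector with entries $\mathrm{sign}(w(i))\,|w(i)|^{p-1}/|w|_p^{p-1}$, or by zero if $w=0$. This vector has norm at most 1 for the dual exponent $p'>2$, and hence for the exponent 2. The same proof gives certificates with $|y|_{p'}\le1$ in place of $y\in[-1,1]^m$.

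Use exact samples from $\nu$. Inequality (3) holds because $|y_t|_2\le1$. Inequality (4) holds with $\delta_t=0$ by Hölder's inequality. For $d,a\in[0,1]$ we have $d^p-a^p\le2(d-a)_+$. So the averaging step of Theorem 2, applied to $d(f_j,Y_{t-1})^p-a_j^p$, bounds the expected positive part of the excess in $p$th powers by

$$Z^p\big((8r'+1)/\sqrt s+2\gamma\big).$$

Take $s=O(r'^2\alpha^{2p}/\epsilon^2)=\tilde O(r^{4-p}/\epsilon^2)$ and $\gamma=\Theta(\epsilon/\alpha^p)$. Markov's inequality and the $\ell_p$ form of (5) show that, with probability $0.9$, some $B_0+UV$ is within a factor $1+\epsilon/3$ of the optimum. Computing $V$ to a further factor $1+\epsilon/3$ is convex $\ell_p$ regression. $\square$

For $1<p<2$, some increase in rank appears to be necessary. Ban et al. [1] show that, under the Small Set Expansion and Exponential Time hypotheses, a constant factor at rank exactly $r$ cannot be achieved in time polynomial in $r$ and the input size.

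## 6. A LOWER BOUND ON SIGNATURE LENGTH

We finish by showing that the signature length must grow with both $r$ and $1/\epsilon$.

**THEOREM 7.** *Let $r\ge2$, $0<\epsilon\le1/32$, $m\ge100$ and $k\le(r-1)/(160\epsilon)$. Consider any algorithm that is given the hash functions and the signatures of length $k$, and returns a matrix $U$ with at most $m/100$ columns. There is a 0/1 matrix $A$ with $m$ rows and rank at most $r$ on which $\mathrm{err}(A,U)>\epsilon\|A\|_1$ with probability greater than $1/2$.*

**PROOF.** Let $q=r-1$ and $N=\lfloor q/(16\epsilon)\rfloor$. Take $N$ common documents that contain every term, and $q$ further pairs of documents. Each term occurs in exactly one document of each pair, chosen uniformly and independently. The rank is at most $q+1=r$, all row sums are equal, and

$$\epsilon\|A\|_1=\epsilon m(N+q)<qm/8 .$$

Call a pair *exposed* if, under some hash function, one of its documents has a smaller hash value than every common document. A pair is exposed with probability at most $2k/(N+2)\le1/5$. No term selects a document of an unexposed pair. So, given the hash functions, each column of such a pair is uniform on $\{0,1\}^m$ and independent of $U$.

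Round the vectors in the column span of $U$ to 0/1 at the threshold $1/2$. The resulting family has VC dimension at most $m/100$. By Sauer's lemma it has at most $2^{H(1/100)m}$ members, where $H$ is the binary entropy. A uniform column lies within Hamming distance $m/4$ of one of them with probability at most

$$2^{(H(1/100)+H(1/4)-1)m}\le2^{-m/10}\le2^{-10}.$$

Otherwise its $\ell_1$ distance from the span is at least $m/8$.

Thus each pair contributes at least $m/4$ to $\mathrm{err}(A,U)$, except with probability at most $1/5+2^{-9}<0.21$. By Markov's inequality, at least $q/2$ pairs do so with probability greater than $1/2$. In that case $\mathrm{err}(A,U)\ge qm/8>\epsilon\|A\|_1$. Averaging over $A$ gives a fixed matrix with the same property. $\square$

## 7. CONCLUSIONS

Min-hash signatures whose length does not depend on the size of the collection determine a subspace of dimension $O(r^2/\epsilon^2)$. This subspace fits the term-document matrix in $\ell_1$ as well as any rank-$r$ matrix does, up to $\epsilon\|A\|_1$. This answers the question of [14] for this error measure, with a larger rank. Applied to a residual, the same method gives a $(1+\epsilon)$-approximation of rank $\tilde O(r^3/\epsilon^2)$ in polynomial time.

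Two questions remain. For fixed $\epsilon$, the signature length needed lies between $\Omega(r)$ and $O(r^2)$, and we do not know its order. We also do not know whether a polynomial-time algorithm can achieve a factor $1+\epsilon$ with rank nearly linear in $r$.

## 8. REFERENCES

[1] F. Ban, V. Bhattiprolu, K. Bringmann, P. Kolev, E. Lee, and D. P. Woodruff. A PTAS for $\ell_p$-low rank approximation. In *SODA*, 2019.

[2] A. Bessa, M. Daliri, J. Freire, C. Musco, C. Musco, A. Santos, and H. Zhang. Weighted minwise hashing beats linear sketching for inner product estimation. In *PODS*, 2023.

[3] A. Bhaskara, A. K. Ruwanpathirana, and M. Wijewardena. Additive error guarantees for weighted low rank approximation. In *ICML*, 2021.

[4] A. Z. Broder, M. Charikar, A. M. Frieze, and M. Mitzenmacher. Min-wise independent permutations. *Journal of Computer and System Sciences*, 60(3):630–659, 2000.

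[5] N. Cesa-Bianchi, A. Conconi, and C. Gentile. On the generalization ability of on-line learning algorithms. *IEEE Transactions on Information Theory*, 50(9), 2004.

[6] F. Chierichetti, S. Gollapudi, R. Kumar, S. Lattanzi, R. Panigrahy, and D. P. Woodruff. Algorithms for $\ell_p$ low-rank approximation. In *ICML*, 2017.

[7] M. B. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. In *STOC*, 2015.

[8] I. S. Dhillon. Co-clustering documents and words using bipartite spectral graph partitioning. In *KDD*, 2001.

[9] P. Drineas, A. M. Frieze, R. Kannan, S. Vempala, and V. Vinay. Clustering large graphs via the singular value decomposition. *Machine Learning*, 56:9–33, 2004.

[10] O. Ertl. ProbMinHash: a class of locality-sensitive hash algorithms for the (probability) Jaccard similarity. arXiv:1911.00675, 2019.

[11] A. M. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 19(2), 1999.

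[12] A. M. Frieze, R. Kannan, and S. Vempala. Fast Monte-Carlo algorithms for finding low-rank approximations. *Journal of the ACM*, 51(6), 2004.

[13] N. Gillis and S. A. Vavasis. On the complexity of robust PCA and $\ell_1$-norm low-rank matrix approximation. *Mathematics of Operations Research*, 43(4), 2018.

[14] S. Gollapudi and R. Panigrahy. Exploiting asymmetry in hierarchical topic extraction. In *CIKM*, 2006.

[15] P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. *Journal of the ACM*, 53(3), 2006.

[16] A. V. Mahankali and D. P. Woodruff. Optimal $\ell_1$ column subset selection and a fast PTAS for low rank approximation. In *SODA*, 2021.

[17] R. Moulton and Y. Jiang. Maximally consistent sampling and the Jaccard index of probability distributions. In *ICDM*, 2018.

[18] A. Parulekar, A. Parulekar, and E. Price. L1 regression with Lewis weights subsampling. In *APPROX/RANDOM*, 2021.

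[19] R. D. Shah and N. Meinshausen. On $b$-bit min-wise hashing for large-scale regression and classification with sparse data. arXiv:1308.1269, 2013.

[20] Z. Song, D. P. Woodruff, and P. Zhong. Low rank approximation with entrywise $\ell_1$-norm error. In *STOC*, 2017.

[21] Z. Song, D. P. Woodruff, and P. Zhong. Average case column subset selection for entrywise $\ell_1$-norm loss. In *NeurIPS*, 2019.

[22] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.
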